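# A logarithmic error bound for merit functions of Gaussian vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the merit function $\theta$ of Liu, Ng and Yang for a linear objective on a weakly compact convex subset of a Banach space. The outcome space is a separable Banach space, ordered by an arbitrary proper closed convex cone with nonempty interior, so there may be infinitely many criteria. The objective is a Gaussian operator whose covariance has product form, and distances are measured in the seminorm defined by that covariance. We prove that almost surely the distance to the weakly efficient set is $O(1/\log(1/\theta))$, and that this set has metric entropy $O(1/t)$ at scale $t$. The leading constants depend only on two Gaussian widths. We also show that no better rate holds for all such problems, and that no rate holds for all of them in the original norm.

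**Keywords** Weakly efficient solution · Merit function · Error bound · Gaussian operator · Wills functional

**Mathematics Subject Classification** 90C29 · 90C31 · 90C48 · 60G15 · 52A22

## 1 Introduction

Let $X$ and $Y$ be real Banach spaces, $A\subset X$ a closed convex set, $F:X\to Y$ a bounded linear map, and $C\ne Y$ a closed convex cone in $Y$ with nonempty interior. This paper concerns the problem

$$\min\nolimits_C\ F(x)\quad\text{s.t. }x\in A. \tag{1.1}$$

A point $x\in A$ is weakly efficient if $F(x)\notin F(A)+\operatorname{int}C$. Let $C^+$ be the dual cone. By separation, the set $E_w$ of weakly efficient points is the union, over $\lambda\in C^+\setminus\{0\}$, of the solution sets of

$$\min\ \langle\lambda,F(x)\rangle\quad\text{s.t. }x\in A. \tag{1.2}$$

Liu, Ng and Yang [14] replaced this family of problems by the single function

$$\theta(x)=\sup_{a\in A}\ \inf_{\lambda\in C^+,\ \|\lambda\|=1}\langle\lambda,F(x)-F(a)\rangle,\qquad x\in A. \tag{1.3}$$

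It is nonnegative and vanishes exactly on $E_w$. The basic question is how close to $E_w$ a point must be when $\theta$ is small.

The known answers need structure. A linear error bound is proved in [14] for polyhedra, extending [5], and under an angle condition together with the weak domination property. Han [9] gives conditions equivalent to such a bound. It fails, however, even for one criterion on a Euclidean ball. Hölder bounds are known for finitely many strongly convex criteria [19] and for classes of semialgebraic problems [11].

One can instead ask what happens for a typical objective. With one criterion and semialgebraic data, quadratic growth is generic [2,6]. In finite dimensions, the theorem of Ewald, Larman and Rogers [7] rules out degenerate faces for typical projections of a convex body. Smoothed analysis bounds the number of Pareto optima of binary programs with a fixed number of criteria [16]. We know of no earlier error bound for general convex sets that is uniform in the number of criteria, or that covers the infinite-dimensional spaces allowed in (1.1).

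We determine the optimal universal bound of this kind for Gaussian objectives. Suppose that $A$ is weakly compact, $Y$ is separable, and $F$ has the law (2.1), which is the Banach space version of a matrix with independent normal entries. Let $d$ be the distance defined by the covariance of $F$; for such a matrix it is the Euclidean distance. Theorem 1 shows that, with probability at least $1-p$,

$$d(x,E_w)\le\frac{c\,w\,\omega}{\log(\theta_0/\theta(x))}\qquad\text{whenever }0<\theta(x)<\theta_0. \tag{1.4}$$

Here $c$ is an absolute constant, $w$ and $\omega$ are Gaussian widths of $A$ and $C^+$, and $\theta_0$ is explicit. No polyhedrality, curvature or angle condition is imposed. Theorem 2 shows that the solution sets of $\exp(O(1/t))$ problems (1.2) come within distance $t$ of every point of $E_w$. Theorem 3 shows that neither the logarithm nor the choice of distance can be improved in general.

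The proof bounds the size of the set of nearly efficient points, and then the probability that a fixed set narrowly misses efficiency. A random selection joins the two estimates. We borrow Gordon's comparison theorem [8], the Kac–Rice method [1], and the Wills functional [15,21], whose relation to metric entropy is studied in [17]. The selection step adapts the isolation argument of Valiant and Vazirani [20], with correlated sampling in the spirit of [12].

## 2 Notations and preliminary results

Throughout, $A$ is nonempty, convex and weakly compact. The letter $c$ denotes absolute positive constants, whose values may change. The variables $g_i$ and $g_{ij}$ are independent standard normal variables. Their distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

Fix finite or infinite sequences $(x_i^*)\subset X^*$ and $(y_j)\subset Y$. Assume that $\sum_i g_ix_i^*$ and $\sum_j g_jy_j$ converge in norm almost surely, and that the $y_j$ span a dense subspace of $Y$. Fix numbers $a_{ij}$ with $\alpha^2:=\sum a_{ij}^2<\infty$. The objective is

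$$F(x)=\sum_{i,j}(a_{ij}+g_{ij})\langle x_i^*,x\rangle\,y_j. \tag{2.1}$$

For $\alpha=0$, the square partial sums converge in operator norm almost surely, by Chevet's theorem [4]. The law of $(a_{ij}+g_{ij})$ has a density of $L^2$ norm $e^{\alpha^2/2}$ with respect to that of $(g_{ij})$. Thus convergence holds for every $\alpha$, and for every event $\mathcal B$,

$$\mathbb P(\mathcal B)\le e^{\alpha^2/2}\,\mathbb P_0(\mathcal B)^{1/2}, \tag{2.2}$$

where $\mathbb P_0$ refers to $\alpha=0$. In finite dimensions, (2.1) includes any matrix perturbed by independent normal noise of any common positive variance.

Define the Hilbertian seminorms

$$|x|^2=\sum_i\langle x_i^*,x\rangle^2\quad(x\in X),\qquad|\lambda|^2=\sum_j\langle\lambda,y_j\rangle^2\quad(\lambda\in Y^*).$$

Unless stated otherwise, balls, diameters and the distance $d$ refer to $|\cdot|$. Put

$$w=\mathbb E\sup_{x\in A}\sum_i g_i\langle x_i^*,x\rangle,\qquad \omega=\mathbb E\sup_{\lambda\in C^+,\ |\lambda|\le1}\sum_j g_j\langle\lambda,y_j\rangle .$$

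Restricting each supremum to two points gives

$$\operatorname{diam}A\le\sqrt{2\pi}\,w,\qquad\omega\ge1/\sqrt{2\pi}. \tag{2.3}$$

Choose a finite combination $e=\sum_j r_jy_j$ such that $C$ contains the closed norm ball of radius $1$ about $e$, and let $\kappa=(\sum_j r_j^2)^{1/2}$. We shall work with the auxiliary function

$$\operatorname{gap}(x)=\inf_{\lambda\in C^+,\ |\lambda|=1}\ \max_{a\in A}\langle\lambda,F(x-a)\rangle. \tag{2.4}$$

**Lemma 1** *Whenever (2.1) converges, the following hold.*

(i) *$\|\lambda\|\le\langle\lambda,e\rangle\le\kappa|\lambda|$ on $C^+$, and $w,\omega<\infty$.*

(ii) *$\operatorname{gap}(x)\le\kappa\,\theta(x)$ for all $x\in A$.*

(iii) *$(A,|\cdot|)$ is compact. The maps $F:(A,|\cdot|)\to Y$ and $\lambda\mapsto\lambda\circ F$ from $(C^+,|\cdot|)$ to $X^*$ are continuous.*

*Proof* (i) The two inequalities follow from the choice of $e$ and from the Cauchy–Schwarz inequality. Hence both widths are taken over norm-bounded sets. They are finite because an almost surely convergent Gaussian series converges in $L^2$ [13].

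(ii) The set $\Lambda=\{\lambda\in C^+:\langle\lambda,e\rangle=1\}$ is convex and weak* compact. If $\min_\Lambda\langle\lambda,z\rangle=s>0$, then (i) gives $\langle\lambda,z\rangle\ge s\|\lambda\|$ on $C^+$. The minimax theorem therefore yields

$$\min_{\lambda\in\Lambda}\max_{a\in A}\langle\lambda,F(x-a)\rangle=\max_{a\in A}\min_{\lambda\in\Lambda}\langle\lambda,F(x-a)\rangle\le\theta(x).$$

Since $|\lambda|\ge1/\kappa$ on $\Lambda$, (ii) follows.

(iii) We have

$$\sup_{\|x\|\le1}\sum_{i>n}\langle x_i^*,x\rangle^2\le\mathbb E\Big\|\sum_{i>n}g_ix_i^*\Big\|^2\to0.$$

So the identity is continuous from $A$ with the weak topology to $(A,|\cdot|)$, which is therefore compact. Both continuity statements hold for the partial sums of (2.1), and these converge uniformly on norm-bounded sets. By (i), $|\cdot|$-bounded subsets of $C^+$ are norm-bounded. □

We use four standard Gaussian inequalities [3,8,13].

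**(G1)** (Sudakov) A nonempty bounded set $D\subset\mathbb R^m$ is covered by at most $\exp(c\,w(D)^2/\delta^2)$ balls of radius $\delta$ centred in $D$. Here $w(D)=\mathbb E\sup_{x\in D}\langle g,x\rangle$ and $g$ is a standard Gaussian vector.

**(G2)** (Concentration) If $f$ is $\ell$-Lipschitz, then $\mathbb Ee^{sf(g)}\le\exp(s\,\mathbb Ef(g)+s^2\ell^2/2)$.

**(G3)** (Isoperimetry) Let $f$ be a measurable function of $(g_j)$ that is $\ell$-Lipschitz under translations by square-summable sequences. If $\mathbb P(f\le0)=\Phi(v)$, then $\mathbb P(f\le\varepsilon)\ge\Phi(v+\varepsilon/\ell)$ for $\varepsilon>0$.

**(G4)** (Gordon) Let $(Z_{ij})$ and $(Z'_{ij})$ be finite centred Gaussian arrays. Suppose that $\mathbb EZ_{ij}Z_{kl}\ge\mathbb EZ'_{ij}Z'_{kl}$ for all indices, with equality when $i=k$. Then

$$\mathbb P(\min_i\max_jZ_{ij}<\varepsilon)\le\mathbb P(\min_i\max_jZ'_{ij}<\varepsilon).$$

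## 3 Wills functional

Let $\varphi_s$ be the density of $N(0,s^2I)$ on $\mathbb R^n$. For a bounded set $D\subset\mathbb R^n$, define

$$W(D)=\int\sup_{x\in D}\varphi_1(q-x)\,dq,\qquad W(\emptyset)=0.$$

This functional is monotone, translation invariant and subadditive under unions. Also,

$$W(\beta D)=\int\sup_{x\in D}\varphi_{1/\beta}(q-x)\,dq\qquad(\beta>0).$$

If $D$ is compact and convex, its intrinsic volumes satisfy [15,21]

$$W(D)=\sum_j(2\pi)^{-j/2}V_j(D),\qquad V_j(D)\le\frac{V_1(D)^j}{j!},\qquad V_1(D)=\sqrt{2\pi}\,w(D). \tag{3.1}$$

In particular $W(D)\le e^{w(D)}$ for such $D$.

**Lemma 2** *Let $D\subset\mathbb R^n$ be compact and convex. Let $f$ be a convex $C^2$ function on $\mathbb R^n$ whose gradient takes values in $D$. Then, for $\tau>0$,*

$$\mathbb E\det\big(I+\tau\nabla^2f(g)\big)\le e^{\tau w(D)}.$$

*Proof* The map $\xi\mapsto q=\xi+\tau\nabla f(\xi)$ is injective, and $\varphi_1(\xi)\le\sup_{x\in\tau D}\varphi_1(q-x)$. Changing variables bounds the expectation by $W(\tau D)$. □

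Let $K\subset\mathbb R^m$ be a polyhedral cone, and let $B$ and $\mathbb S$ be the unit ball and sphere. For a face $\Psi$ of $K$, let $N_\Psi$ be the normal cone of $K$ along the relative interior of $\Psi$. Let $\gamma_\Psi$ be the standard Gaussian measure of $N_\Psi$ in $(\operatorname{lin}\Psi)^\perp$.

**Lemma 3** *For $j\ge0$,*

$$\sum_{\dim\Psi=j+1}\mathcal H^j(\Psi\cap\mathbb S)\,\gamma_\Psi\le\frac{\big(\sqrt{2\pi}\,w(K\cap B)\big)^{j+1}}{j!}.$$

*Proof* Take a polytope $B'$ with $B\subset B'\subset(1+s)B$. Each $\Psi\cap B'$ is a face of $K\cap B'$ with external angle $\gamma_\Psi$. The face formula for intrinsic volumes [18, Sect. 4.2] gives

$$\sum_{\dim\Psi=j+1}\mathcal H^{j+1}(\Psi\cap B)\,\gamma_\Psi\le V_{j+1}(K\cap B').$$

Now use $\mathcal H^j(\Psi\cap\mathbb S)=(j+1)\mathcal H^{j+1}(\Psi\cap B)$, apply (3.1), and let $s\to0$. □

## 4 Nearly efficient points of polytopes

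In this section $A=\operatorname{co}P$, where $P\subset\mathbb R^n$ is finite. The cone $K\ne\{0\}$ in $\mathbb R^m$ is polyhedral and plays the role of $C^+$. The objective is an $m\times n$ matrix $G$ with independent standard normal entries. Write

$$\Sigma=K\cap\mathbb S,\qquad\operatorname{gap}(x)=\min_{\lambda\in\Sigma}\max_{y\in A}\langle\lambda,G(x-y)\rangle,$$

$$E=\{x\in A:\operatorname{gap}(x)=0\},\qquad S_\varepsilon=\{x\in P:\operatorname{gap}(x)<\varepsilon\}.$$

Let $w=w(A)$ and $\omega=w(K\cap B)$. For $t>0$ put $J=w\omega/t$. If $t\le\operatorname{diam}A$, then $J\ge1/(2\pi)$ by (2.3), so absolute factors can be absorbed into $e^{cJ}$. No estimate below depends on $m$, $n$ or the number of faces.

**Proposition 1** *If $0<\varepsilon\le t\le\operatorname{diam}A$ and $\beta>0$, then*

$$\mathbb E\,W(\beta S_\varepsilon)\le\exp(\beta^2t^2/16+cJ).$$

*Proof* Let $\delta^2=\omega t/w$, so that $\omega^2/\delta^2=\delta^2w^2/t^2=J$. By (G1), $\Sigma$ is covered by $e^{cJ}$ sets of the form $\Sigma'=\{\lambda\in\Sigma:|\lambda-\lambda_0|\le\delta\}$. By subadditivity, it suffices to prove the estimate for

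$$S'=\{x\in P:\ \exists\lambda\in\Sigma'\ \ \forall y\in A,\ \ \langle\lambda,G(x-y)\rangle<\varepsilon\}.$$

Take standard Gaussian $g\in\mathbb R^n$, $g'\in\mathbb R^m$ and $z,z'\in\mathbb R$, independent of each other and of $G$. For $\lambda\in\Sigma'$ set

$$\zeta_\lambda=\langle g',\lambda-\lambda_0\rangle+\sqrt{\delta^2-|\lambda-\lambda_0|^2}\;z'.$$

Then $\mathbb E\zeta_\lambda^2=\delta^2$ and $\mathbb E(\zeta_\lambda-\zeta_\mu)^2\ge|\lambda-\mu|^2$. Hence $\delta^2-\mathbb E\zeta_\lambda\zeta_\mu\ge1-\langle\lambda,\mu\rangle$. Consider the processes

$$Z(\lambda,k)=\langle\lambda,Gk\rangle+\delta z|k|,\qquad Z'(\lambda,k)=\langle g,k\rangle+|k|\zeta_\lambda.$$

They satisfy

$$\mathbb EZ(\lambda,k)Z(\mu,l)-\mathbb EZ'(\lambda,k)Z'(\mu,l)\ge(1-\langle\lambda,\mu\rangle)\big(|k||l|-\langle k,l\rangle\big)\ge0,$$

and the left side is zero when $\lambda=\mu$. Define

$$R=\sup_{\lambda\in\Sigma'}\langle g',\lambda_0-\lambda\rangle+\delta|z'|\ge0,$$

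$$\tilde S=\{x\in P:\langle g,x-y\rangle\le\varepsilon+R|x-y|\ \ \forall y\in A\}.$$

Fix $T\subset P$. Apply (G4) with $k=x-y$, outer index $(x,\lambda)\in T\times\Sigma'$ and inner index $y\in A$. Do this first on finite subsets of $\Sigma'$ and $A$, and then let them increase to dense subsets. Since $\mathbb P(z\le0)=1/2$ and $\zeta_\lambda\ge-R$, we obtain

$$\mathbb P(S'\cap T\ne\emptyset)\le2\,\mathbb P(\tilde S\cap T\ne\emptyset).$$

Take $T=\{x\in P:\varphi_{1/\beta}(q-x)>s\}$ and integrate over $q$ and $s>0$. This gives

$$\mathbb EW(\beta S')\le2\,\mathbb EW(\beta\tilde S). \tag{4.1}$$

Put $\rho=4R/t+32\varepsilon/t^2$, which is independent of $g$. Let $\pi$ be the metric projection onto $A$. For $q\in\mathbb R^n$, the point $y=\pi(q-g/\rho)$ minimizes $\langle g,\cdot\rangle+\frac\rho2|\cdot-q|^2$ on $A$. By strong convexity, every $x\in\tilde S$ satisfies

$$|y-q|^2-|x-q|^2\le\frac2\rho\big(\varepsilon+R|x-y|\big)-|x-y|^2\le\frac{2\varepsilon}\rho+\frac{R^2}{\rho^2}\le\frac{t^2}8.$$

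Consequently

$$W(\beta\tilde S)\le e^{\beta^2t^2/16}\int\varphi_{1/\beta}\big(q-\pi(q-g/\rho)\big)\,dq.$$

Substitute $\eta=q-g/\rho$ and average over $g$. With $\sigma^2=\beta^{-2}+\rho^{-2}$, the integral becomes

$$\int\varphi_\sigma(\eta-\pi\eta)\,d\eta=W(A/\sigma)\le e^{\rho w}.$$

Finally, $R$ is a $\sqrt2\,\delta$-Lipschitz function of $(g',z')$ with mean at most $\omega+\delta$. By (G2), (2.3) and $\varepsilon\le t$,

$$\mathbb Ee^{\rho w}\le\exp\big(32w/t+4J+4\sqrt J+16J\big)\le e^{cJ}.$$

Together with (4.1), this proves the proposition. □

The next result bounds the probability that a fixed set is almost efficient while remaining far from $E$.

**Proposition 2** *Fix $Q\subset P$ and $\varepsilon,t>0$. Then*

$$\mathbb P\Big(Q\cap S_\varepsilon\ne\emptyset\ \text{ and }\ d\big(\operatorname{co}(Q\cap S_\varepsilon),E\big)>t\Big)\le8\,\frac\varepsilon t\,e^{2J}. \tag{4.2}$$

*Proof* We may assume $Q\ne\emptyset$. Let $h_P$ and $h_Q$ be the support functions of $P$ and $Q$. After replacing $G$ by $-G$, which has the same law, we have

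$$\operatorname{gap}(x)=\min_{\lambda\in\Sigma}\big[h_P(G^*\lambda)-\langle G^*\lambda,x\rangle\big].$$

*Step 1: smoothing.* For $\nu>0$ set

$$h_1(\xi)=\nu\log\sum_{x\in P}e^{\langle\xi,x\rangle/\nu},\qquad h_2(\xi)=\nu\log\sum_{x\in Q}e^{\langle\xi,x\rangle/\nu}.$$

These functions are smooth and convex, with gradients in $A$ and bounded Hessians. They converge uniformly to $h_P$ and $h_Q$ as $\nu\to0$. Write

$$u=h_1-h_2\ge0,\qquad k=\nabla u,\qquad H=\nabla^2h_1,$$

$$\Omega=\{\xi:u(\xi)<\varepsilon,\ |k(\xi)|>t\}.$$

Suppose that the event in (4.2) occurs. We claim that, for all small $\nu$, every minimizer $\lambda$ of $U(\lambda)=u(G^*\lambda)$ on $\Sigma$ satisfies

$$\xi:=G^*\lambda\in\Omega,\qquad\langle k(\xi),\xi\rangle>0. \tag{4.3}$$

Indeed, take minimizers $\lambda_\nu$ along a sequence $\nu\to0$. After passing to a subsequence, $\lambda_\nu\to\lambda$, $\nabla h_1(G^*\lambda_\nu)\to y$ and $\nabla h_2(G^*\lambda_\nu)\to x$. At $\xi=G^*\lambda$ we have

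$$h_P(\xi)-h_Q(\xi)=\min_Q\operatorname{gap}=:s\in(0,\varepsilon).$$

The point $y$ maximizes $\langle\xi,\cdot\rangle$ on $A$, so $y\in E$. The point $x$ maximizes it on $\operatorname{co}Q$, so $x\in\operatorname{co}(Q\cap S_\varepsilon)$. Hence $|y-x|>t$ and $\langle y-x,\xi\rangle=s>0$, which proves the claim.

By Fatou's lemma, it suffices to fix $\nu$ and bound the probability that some minimizer satisfies (4.3).

*Step 2: counting minimizers.* Fix a face $\Psi$ of $K$ of dimension $j+1$, and let $L=\operatorname{lin}\Psi$. For $\lambda\in L\cap\mathbb S$, let $G_\lambda$ be $G$ followed by the orthogonal projection onto $L\cap\lambda^\perp$. Let $G'$ be $G$ followed by the projection onto $L^\perp$. Below, $k$ and $H$ are evaluated at $\xi=G^*\lambda$.

On the sphere $L\cap\mathbb S$, the gradient of $U$ is $G_\lambda k$, and its Hessian is

$$G_\lambda\nabla^2u(\xi)\,G_\lambda^*-\langle k,\xi\rangle I.$$

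Suppose that a minimizer $\bar\lambda$ satisfying (4.3) lies in the relative interior of $\Psi$. Let $M$ be this Hessian at $\bar\lambda$. The optimality conditions, (4.3) and the convexity of $h_2$ give

$$G_{\bar\lambda}k=0,\qquad-G'k\in N_\Psi,\qquad0\preceq M\preceq G_{\bar\lambda}HG_{\bar\lambda}^*. \tag{4.4}$$

Choose $\iota>0$ and an open subset $O$ of $L^\perp$ containing $N_\Psi$. Let $v_j$ be the volume of the unit ball of $\mathbb R^j$, and put

$$I_r=\frac1{v_jr^j}\int_{\Psi\cap\mathbb S}\mathbf 1\Big\{\xi\in\Omega,\ |G_\lambda k|<r,\ -\frac{G'k}{|k|}\in O\Big\}\big(\iota+\det G_\lambda HG_\lambda^*\big)\,d\mathcal H^j(\lambda).$$

The determinant is taken on $L\cap\lambda^\perp$ and equals $1$ if $j=0$.

Use normal coordinates $\lambda=\exp_{\bar\lambda}(rz)$. For fixed $z$ we have $|G_\lambda k|/r\to|Mz|$ as $r\to0$, and the other two conditions in the indicator hold near $\bar\lambda$. Fatou's lemma and (4.4) give

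$$\liminf_{r\to0}I_r\ge\frac{\iota+\det G_{\bar\lambda}HG_{\bar\lambda}^*}{\det M}\ge1,$$

where the fraction is infinite if $M$ is singular. So the probability that such a $\bar\lambda$ exists is at most $\liminf_{r\to0}\mathbb EI_r$.

For fixed $\lambda$, the variables $\xi$, $G_\lambda$ and $G'$ are independent and standard Gaussian. Condition on $\xi\in\Omega$, and let $\Pi$ be the projection onto $k^\perp$. Then $G_\lambda k$ has law $N(0,|k|^2I_j)$ and is independent of $G_\lambda\Pi$. The Cauchy–Binet formula gives

$$\mathbb E\big[\det(G_\lambda\Pi H\Pi G_\lambda^*)\mid\xi\big]=j!\,\sigma_j(\Pi H\Pi),$$

where $\sigma_j$ is the $j$th elementary symmetric function of the eigenvalues.

Since $H$ is bounded and $|k|>t$ on $\Omega$, dominated convergence applies as $r\to0$. Then let $\iota\to0$ and shrink $O$ to $N_\Psi$. The probability associated with $\Psi$ is at most

$$\mathcal H^j(\Psi\cap\mathbb S)\,\gamma_\Psi\,(2\pi t^2)^{-j/2}\,j!\ \mathbb E\big[\mathbf 1_\Omega\,\sigma_j(\Pi H\Pi)\big],$$

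where the expectation is over a standard Gaussian $\xi$. By Lemma 3, the sum over all faces is at most

$$\sqrt{2\pi}\,\omega\ \mathbb E\Big[\mathbf 1_\Omega\det\Big(I+\frac\omega t\,\Pi H\Pi\Big)\Big]. \tag{4.5}$$

*Step 3: gaining the factor $\varepsilon$.* Consider

$$f=\varepsilon\log\big(e^{h_1/\varepsilon}+e^{h_2/\varepsilon}\big),\qquad a=(1+e^{-u/\varepsilon})^{-1}.$$

Then $\nabla f=a\nabla h_1+(1-a)\nabla h_2\in A$, and

$$\nabla^2f=aH+(1-a)\nabla^2h_2+\frac{a(1-a)}\varepsilon\,kk^{\top}\succeq0.$$

On $\Omega$ we have $a\ge1/2$ and $a(1-a)\ge1/6$. Thus, on $\Omega$,

$$\det\Big(I+\frac{2\omega}t\nabla^2f\Big)\ge\det\Big(I+\frac\omega tH+\frac{\omega}{3\varepsilon t}kk^\top\Big)\ge\frac{\omega t}{3\varepsilon}\det\Big(I+\frac\omega t\Pi H\Pi\Big).$$

The last inequality follows by expanding the determinant in an orthonormal basis containing $k/|k|$. By Lemma 2, (4.5) is at most $3\sqrt{2\pi}\,(\varepsilon/t)e^{2J}$. This proves (4.2). □

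A nearly efficient point far from $E$ depends on $G$, whereas $Q$ must not. We resolve this by choosing $Q$ at random.

**Proposition 3** *For $\varepsilon,t>0$ and every integer $M\ge2$,*

$$\mathbb P\big(\exists x\in S_\varepsilon:\ d(x,E)>t\big)\le(\varepsilon/t)^{1/6}e^{cJ}, \tag{4.6}$$

$$\mathbb P\big(S_t\text{ contains }M\text{ points pairwise more than }t\text{ apart}\big)\le M^{-1/2}e^{cJ}. \tag{4.7}$$

*Proof* Both events are empty if $t>\operatorname{diam}A$, so assume $t\le\operatorname{diam}A$.

For (4.6) we may assume $\varepsilon<t$. Define $L,\beta>0$ by $e^{6L}=t/\varepsilon$ and $\beta^2t^2=64L$. By Proposition 1 and Markov's inequality, the bounds

$$W(\beta S_\varepsilon)\le e^{5L},\qquad W(\beta S_\varepsilon/2)\le e^{2L}/2 \tag{4.8}$$

hold except with probability at most $3e^{-L+cJ}$.

For $x\in P$, consider the region of volume one

$$R_x=\{(q,s)\in\mathbb R^n\times(0,\infty):s<\varphi_{1/\beta}(q-x)\}.$$

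Take a Poisson process of intensity $e^{-5L}$ on $\mathbb R^n\times(0,\infty)$, independent of $G$. Let $Q$ be the set of $x\in P$ for which $R_x$ contains a point of the process.

Fix a matrix $G$ for which (4.8) holds and some $x_0\in S_\varepsilon$ has $d(x_0,E)>t$. Let $\mathcal R$ be the union of the regions $R_x$ over all $x\in S_\varepsilon$ with $|x-x_0|>t/2$. Its volume is at most $e^{5L}$. Moreover,

$$\min\{\varphi_{1/\beta}(q-x),\varphi_{1/\beta}(q-x_0)\}\le e^{-\beta^2|x-x_0|^2/8}\,\varphi_{1/\beta}\Big(q-\frac{x+x_0}2\Big),$$

because the right side is the geometric mean of the two densities. Hence

$$\operatorname{vol}(R_{x_0}\cap\mathcal R)\le e^{-2L}\,W(\beta S_\varepsilon/2)\le1/2.$$

The process therefore misses $\mathcal R$ and meets $R_{x_0}\setminus\mathcal R$ with probability at least

$$e^{-1}\big(1-\exp(-e^{-5L}/2)\big)\ge e^{-5L}/8.$$

When this happens, $Q\cap S_\varepsilon$ contains $x_0$ and lies in the ball of radius $t/2$ about $x_0$. So the event in (4.2) occurs with $t/2$ in place of $t$. By Fubini's theorem and Proposition 2, the probability in (4.6) is at most

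$$3e^{-L+cJ}+8e^{5L}\cdot16e^{-6L}e^{4J}.$$

This proves (4.6).

For (4.7), choose $\beta^2t^2=8\log M$. Suppose that $x_1,\dots,x_M\in S_t$ are pairwise more than $t$ apart. Under $N(x_i,\beta^{-2}I)$, the Voronoi cell of $x_i$ has probability at least $1-M\bar\Phi(\beta t/2)\ge1/2$. Thus $W(\beta S_t)\ge M/2$. Proposition 1 gives $\mathbb EW(\beta S_t)\le M^{1/2}e^{cJ}$, and Markov's inequality completes the proof. □

## 5 Error bounds

We return to the setting of Sect. 2. Fix a positive number $b\ge w\omega$. For a convex subcone $D$ of $C^+$, let $E_D$ be the set of points that solve (1.2) for some $\lambda\in D\setminus\{0\}$. Thus $E_{C^+}=E_w$.

**Theorem 1** *Let $A$ be weakly compact and convex, and let $F$ be given by (2.1). Fix a convex subcone $D$ that is $|\cdot|$-dense in $C^+$. For $0<p<1$ put*

$$\theta_0=p^{12}e^{-6\alpha^2}\,b/\kappa.$$

*With probability at least $1-p$,*

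$$\theta(x)\ge\theta_0\exp\Big(-\frac{c\,b}{d(x,E_D)}\Big)\qquad\text{for all }x\in A\text{ with }d(x,E_D)>0. \tag{5.1}$$

*In particular, almost surely,*

$$\limsup_{\varepsilon\to0}\ \log(1/\varepsilon)\sup_{x\in A,\ \theta(x)\le\varepsilon}d(x,E_w)\le c\,w\,\omega. \tag{5.2}$$

*Proof* Suppose first that $\alpha=0$. We show that, for $\varepsilon,t>0$, the event

$$\exists x\in A:\quad\operatorname{gap}(x)<\varepsilon,\quad d(x,E_D)>t \tag{5.3}$$

is contained in a measurable event of probability at most $(\varepsilon/t)^{1/6}e^{cb/t}$.

Choose $|\cdot|$-dense sequences $(x_i)$ in $A$ and $(\lambda_j)$ in $D\setminus\{0\}$. Let $P_n=\{x_1,\dots,x_n\}$, and let $K_l$ be the cone generated by $\lambda_1,\dots,\lambda_l$. Identify points of $X$ at distance zero. On $\operatorname{lin}K_l\times\operatorname{lin}P_n$, the covariance of $\langle\lambda,Fx\rangle$ is the product of the two inner products. In orthonormal bases, this bilinear form is therefore a standard Gaussian matrix.

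Section 4 applies to the pair $(P_n,K_l)$, whose widths are at most $w$ and $\omega$. Let $E_{l,n}$ be its solution set, and let $\mathcal B_{l,n}$ be the corresponding event in (4.6).

Suppose that (5.3) holds. By Lemma 1(iii), there are $i$ and $j$ with

$$\max_{a\in A}\langle\lambda_j,F(x_i-a)\rangle<\varepsilon|\lambda_j|,\qquad d(x_i,E_D)>t.$$

For $l\ge j$ and $n\ge i$, the point $x_i$ has gap less than $\varepsilon$ in the finite problem.

Fix $l\ge j$, and consider points $z_n\in E_{l,n}$ with unit multipliers in $K_l$. Along a subsequence of any subsequence, both the points and the multipliers converge. By Lemma 1(iii) and density, the limit point solves (1.2) on $A$ for the limit multiplier, so it lies in $E_D$. It follows that $d(x_i,E_{l,n})>t$ for all large $n$.

Thus (5.3) is contained in $\liminf_l\liminf_n\mathcal B_{l,n}$. Fatou's lemma and (4.6) give the stated probability bound.

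Now let $0<q<1$, and for $k\ge1$ set

$$t_k=2\pi b\,2^{-k},\qquad\varepsilon_k=t_k\,(2^{-k}q)^6e^{-6cb/t_k}.$$

Outside an event of probability at most $q$, (5.3) fails for every pair $(\varepsilon_k,t_k)$.

If $d(x,E_D)>0$, then (2.3) provides $k\ge1$ with $t_k<d(x,E_D)\le2t_k$. In particular $2^k\le4\pi b/d(x,E_D)$. After enlarging $c$, Lemma 1(ii) gives

$$\kappa\theta(x)\ge\operatorname{gap}(x)\ge\varepsilon_k\ge b\,q^6\exp\big(-cb/d(x,E_D)\big).$$

For general $\alpha$, take $q=p^2e^{-\alpha^2}$ and apply (2.2). This proves (5.1). Taking $D=C^+$ and letting $p\to0$ and $b\downarrow w\omega$ along sequences gives (5.2). □

**Theorem 2** *Under the same assumptions on $A$ and $F$, the following holds with probability at least $1-p$. For every $t>0$, the set $E_w$ is covered by at most*

$$p^{-4}\exp(2\alpha^2+cb/t)$$

*balls of radius $t$ centred in $E_w$.*

*Proof* Let $\alpha=0$, and use the approximation above with $D=C^+$. Suppose that $E_w$ contains $M$ points pairwise more than $t$ apart. Approximating these points and their multipliers shows that the event in (4.7) occurs for $(P_n,K_n)$ for all large $n$. So this has probability at most $M^{-1/2}e^{cb/t}$.

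Apply this bound at each $t_k$, with $M=\lceil4^kq^{-2}e^{2cb/t_k}\rceil$. Outside an event of probability at most $q$, maximal separated subsets give covers by at most $4^kq^{-2}e^{2cb/t_k}$ balls of radius $t_k$, for every $k$.

For $t<2\pi b$, choose $k$ with $t_k\le t<2t_k$ and absorb $4^k$ into the exponential. For larger $t$, one ball suffices. Finally apply (2.2) with $q=p^2e^{-\alpha^2}$. □

Each centre solves one problem (1.2), so Theorem 2 bounds the number of scalarizations needed to represent $E_w$ to accuracy $t$. Sudakov's inequality applied to $A$ gives only $\exp(cw^2/t^2)$.

**Corollary 1** *In the setting of Theorem 1, suppose that $C$ is pointed. Then (5.1) holds with probability at least $1-p$ with the set of efficient (Pareto) solutions in place of $E_D$. Almost surely, that set is $|\cdot|$-dense in $E_w$.*

*Proof* Since $Y$ is separable, the Krein–Rutman theorem provides $\lambda_0\in Y^*$ that is strictly positive on $C\setminus\{0\}$ [10, Chap. 3]. Take $D=\{0\}\cup(C^++(0,\infty)\lambda_0)$. This cone is dense in $C^+$, and every point of $E_D$ is efficient. By (5.1), $\theta(x)=0$ forces $d(x,E_D)=0$. □

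The theorem is also informative in finite dimensions. For the following model the dependence on both dimensions is logarithmic.

**Corollary 2** *Let $A$ be a nonempty compact convex subset of the $\ell^1$ unit ball of $\mathbb R^n$. Let $f_j(x)=\langle\xi_0+\xi_j,x\rangle$ for $1\le j\le m$, where $\xi_0,\dots,\xi_m$ are independent standard Gaussian vectors. Put*

$$\theta(x)=\max_{a\in A}\min_j\,[f_j(x)-f_j(a)].$$

*With probability at least $1-p$, every $x\in A$ with $0<\theta(x)<p^{12}$ is within Euclidean distance*

$$\frac{c\sqrt{\log(2n)\log(2m)}}{\log\big(p^{12}/\theta(x)\big)}$$

*of the Pareto set.*

*Proof* Take $Y=\ell_\infty^m$, $C=\mathbb R^m_+$, $y_0=e=(1,\dots,1)$, and let $y_1,\dots,y_m$ be the unit vectors. Let the $x_i^*$ be the coordinate functionals. Then $\kappa=1$, and the usual bound for Gaussian maxima gives $w\le\sqrt{2\log(2n)}$ and $\omega\le2\sqrt{\log(m+1)}$. Apply Corollary 1 with $b=3\sqrt{\log(2n)\log(2m)}\ge1$. □

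## 6 Optimality of the error bound

Let $\mathbf c$ be the space of convergent real sequences, with the supremum norm.

**Theorem 3** *Let $\psi,\chi:(0,1)\to(0,\infty)$ be nondecreasing. Suppose that $\psi(\varepsilon)\log(1/\varepsilon)\to0$ and $\chi(\varepsilon)\to0$ as $\varepsilon\to0$. Take $X=\ell^1$ and $Y=\mathbf c$, and let $C$ be the cone of nonnegative sequences.*

*There are a norm-compact convex set $A$ and a centred operator (2.1) with the following property. Almost surely, there are points $x^k\in A$ with $0<\theta(x^k)\to0$ and*

$$\frac{d(x^k,E_w)}{\psi(\theta(x^k))}\to\infty,\qquad\frac{\inf_{a\in E_w}\|x^k-a\|_1}{\chi(\theta(x^k))}\to\infty.$$

*Proof* Large integers $M_k$, $k\ge1$, will be chosen at the end. Put

$$\delta_k=\frac{2^{-k}}{\sqrt{\log M_k}},\qquad s_k=3\cdot2^k\log M_k,\qquad\tau_k=\frac{2^{-k}}{s_k},$$

$$N_k=\big\lfloor M_k^{-1/2}/\bar\Phi(s_k)\big\rfloor,\qquad\varepsilon_k=M_k^{-1/4}.$$

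As $M_k\to\infty$ we have $N_k\to\infty$, and eventually $\log N_k\le s_k^2$.

Divide the coordinates of $\ell^1$ into consecutive blocks $I_k$ of size $N_k$, and those of $\mathbf c$ into consecutive blocks $L_k$ of size $M_k$. Let $\mathbf 1$ be the constant sequence and $e_l$ the unit vectors. Define

$$\langle x_i^*,x\rangle=\tau_kx_i\quad(i\in I_k),\qquad y_0=\mathbf 1,\qquad y_l=\delta_ke_l\quad(l\in L_k),$$

$$A=\Big\{x\ge0:\ \sum_{i\in I_k}x_i=2^{-k}\ \text{ for all }k\Big\}.$$

The set $A$ is compact and convex. In each of the two Gaussian series, block $k$ has expected norm at most $2^{1-k}$. So the assumptions of Sect. 2 hold.

The sequences $z_i=\sum_jg_{ij}y_j$ are independent with a common law $\gamma$, and $Fe_i=\tau_kz_i$ for $i\in I_k$. Let $\Lambda=\{\lambda\in C^+:\langle\lambda,\mathbf 1\rangle=1\}$. This set is weak* compact and consists of the elements of $C^+$ of norm one.

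Fix $k$, and omit it from $M,N,s,\delta,\varepsilon$. Define

$$\Theta(z)=\min_{\lambda\in\Lambda}\Big[\langle\lambda,z\rangle-\min_{i\in I_k}\langle\lambda,z_i\rangle\Big].$$

Call $i\in I_k$ *active* if $\Theta(z_i)=0$. We claim that

$$\mathbb P\big(\exists i\in I_k:\ 0<\Theta(z_i)\le\varepsilon\big)\to1\qquad\text{as }M\to\infty, \tag{6.1}$$

uniformly in the sizes of the other blocks.

*Step 1: most indices are inactive.* Put $r_i=\|z_i-g_{i0}\mathbf 1\|$. Then $\mathbb Er_i\le2$, and $r_i$ is independent of $g_{i0}$. The index $i$ is inactive if $g_{j0}+r_j<g_{i0}-r_i$ for some $j\in I_k$. The probability of this tends to one as $N\to\infty$, uniformly in the other blocks. By Markov's inequality, at least $N/2$ indices are inactive with probability tending to one.

*Step 2: the set $\{\Theta\le0\}$ is not too small.* For $l\in L_k$ let

$$H_l=\{z:z(l)<-s\sqrt{1+\delta^2}\}.$$

Then $\gamma(H_l)=\bar\Phi(s)$. For $l\ne l'$, consideration of $z(l)+z(l')$ gives

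$$\gamma(H_l\cap H_{l'})\le\bar\Phi\big(s\sqrt{1+\delta^2/3}\big)\le\bar\Phi(s)\,e^{-s^2\delta^2/6}\le\bar\Phi(s)/M.$$

Here we used that $\bar\Phi(s)e^{s^2/2}$ is decreasing and that $s^2\delta^2=9\log M$.

Each $H_l$ contains some $z_i$, $i\in I_k$, with probability at most $M^{-1/2}$. With probability at least $1-2M^{-1/2}$, at least half of the sets $H_l$ therefore contain none. These sets lie in $\{\Theta\le0\}$, and Bonferroni's inequality yields

$$\gamma\{\Theta\le0\}\ge q_0:=M\bar\Phi(s)/4. \tag{6.2}$$

For large $M$ we have $q_0\le1/2$ and $Nq_0\ge M^{1/2}/8$.

*Step 3: some inactive point is close to that set.* For nonempty $I\subset I_k$, define $\Theta_I$ like $\Theta$, using only the indices in $I$. The active set equals $I$ exactly when $\Theta_I(z_i)=0$ for $i\in I$ and $\Theta_I(z_i)>0$ for $i\notin I$. In that case $\Theta=\Theta_I$.

Hence, given the active indices and their points, the remaining points are independent with law $\gamma(\,\cdot\mid\Theta>0)$. The number of inactive indices and the validity of (6.2) are determined by this conditioning.

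As a function of the Gaussian coefficients of $z$, $\Theta$ is $2$-Lipschitz. Write $\gamma\{\Theta\le0\}=\Phi(v)$ and $q_0=\Phi(v_0)$. If (6.2) holds, then $v\ge v_0$, and (G3) gives

$$\gamma(\Theta\le\varepsilon\mid\Theta>0)\ge1-\frac{\bar\Phi(v+\varepsilon/2)}{\bar\Phi(v)}\ge\Phi(v_0+\varepsilon/2)-\Phi(v_0)\ge\frac{\varepsilon q_0}8.$$

The second inequality uses the log-concavity of $\bar\Phi$. The third uses $\Phi'\ge\Phi/4$ on $(-\infty,1]$.

If at least $N/2$ indices are inactive, the conditional probability that none of them has $\Theta(z_i)\le\varepsilon$ is thus at most $\exp(-M^{1/4}/128)$. This proves (6.1).

*Step 4: choice of the blocks.* Choose $M_k\to\infty$ so fast that the event in (6.1) fails with probability at most $2^{-k}$, and

$$k\,\psi(\varepsilon_k)\le\frac{8^{-k}}{12\log(1/\varepsilon_k)}=2^{-k}\tau_k,\qquad k\,\chi(\varepsilon_k)\le2^{-k}. \tag{6.3}$$

By the Borel–Cantelli lemma, almost surely every sufficiently late block $I_k$ contains an index $i$ as in (6.1). Let $\lambda\in\Lambda$ attain the minimum defining $\Theta(z_i)$.

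Define $x^k\in A$ by putting the whole mass of block $k$ at $i$. In every other block, put the mass at an index $j$ that minimizes $\langle\lambda,z_j\rangle$ within that block. Then

$$\theta(x^k)\le\max_{a\in A}\langle\lambda,F(x^k-a)\rangle=2^{-k}\tau_k\,\Theta(z_i)\le\varepsilon_k.$$

Every point of $E_w$ solves (1.2) for some multiplier in $\Lambda$, so it vanishes at the inactive index $i$. Consequently $\theta(x^k)>0$ and

$$d(x^k,E_w)\ge2^{-k}\tau_k,\qquad\inf_{a\in E_w}\|x^k-a\|_1\ge2^{-k}.$$

By (6.3), both ratios in the theorem are at least $k$. □

## 7 Conclusion

For the Gaussian objectives (2.1), the merit function of [14] almost surely has a logarithmic error bound in the covariance seminorm. This holds on every weakly compact convex set and for every proper closed convex ordering cone with interior. The two spaces enter the leading constant only through the product $w\omega$. The rate is optimal over this class, although we do not claim that it is optimal for a fixed finite number of criteria.

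The bound locates a nearby solution, but that solution need not dominate the given point. Whether a dominating solution can be found within the same distance remains open. A positive answer would give a quantitative form of the weak domination property.
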